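\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcI}{\mathcal{I}}
\newcommand{\mcO}{\mathcal{O}}
\newcommand{\mcT}{\mathcal{T}}
\newcommand{\mcU}{\mathcal{U}}
\newcommand{\mcV}{\mathcal{V}}
\DeclareMathOperator{\supp}{supp}

\title{Partial Optimality of Consistent Dual Solutions\\
for Binary Pairwise MRFs: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum a posteriori (MAP) inference in a Markov random field (MRF) is often
approached through a linear programming (LP) relaxation, or through an
equivalent dual decomposition (DD) into trees. For binary pairwise MRFs with a
unique LP solution, Bauer, Nakajima, G\"ornitz and M\"uller stated that the
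nodes on which all optimal tree assignments agree are exactly the integral nodes
of the LP solution. Their proof uses a consistency property of the dual optimum:
trees which share a node admit the same optimal labels there. This property can
fail, and the statement fails with it. In this paper, we give a short proof that
the statement holds at every consistent dual optimum and at no other. The
argument averages the least and the greatest minimiser of each tree. It needs no
half-integrality theorem, no message passing and no classification of edge
marginals. At an arbitrary dual optimum, the statement holds after a standard
pruning of the optimal assignments.
\end{abstract}

\section{Introduction}

A Markov random field (MRF) describes a distribution by an energy which is a sum
of local terms over a graph \cite{WJ}. Minimising this energy, a task known as
maximum a posteriori (MAP) inference, is NP-hard. The linear programming (LP)
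relaxation replaces assignments by locally consistent marginals. Dual
decomposition (DD) \cite{KPT} reaches the same bound by splitting the graph into
trees and pricing their disagreement. When the bound is not tight, the first
method returns a partly fractional solution, and the second returns integral
assignments which contradict each other.

Bauer, Nakajima, G\"ornitz and M\"uller \cite{BNGM} related these two outputs.
Their Theorem~1 says that each tree has \emph{some} optimal assignment which
agrees with the integral part of a given LP solution. For binary pairwise MRFs
with a unique LP solution, their Theorem~2 says that \emph{every} optimal
assignment does so, and their Theorem~3 that the unambiguous part of the optimal
assignments equals the integral part.\footnote{All references to \cite{BNGM} are
to the arXiv version of August 2017. The restriction of its Theorems~2 and~3 to
binary labels is made in its introduction and conclusion.}

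Our aim is a simpler proof of these results. The last two need a correction
first. They are stated for an arbitrary dual optimum, and in that form they are
false (Section~\ref{sec:example}). Their proof takes for granted that the dual
optimum is \emph{consistent}, meaning that trees which share a node admit the
same set of optimal labels at that node. We work in the setting of \cite{BNGM},
where the relaxed decomposition is equivalent to the LP relaxation, and prove
the following:
\begin{itemize}
\item Theorem~1 of \cite{BNGM} holds as stated, for any number of labels and at
every dual optimum (Theorem~\ref{T1});
\item for binary pairwise MRFs with a unique LP solution, each of Theorems~2
and~3 of \cite{BNGM} holds at a dual optimum if and only if that optimum is
consistent (Theorem~\ref{T2});
\item for the same models, both statements hold throughout the relative interior
of the set of dual optima, and they hold at every dual optimum once unmatched
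assignments are pruned (Theorem~\ref{T3}).
\end{itemize}

The main proof has one idea. A binary tree energy becomes submodular when its
labels are suitably renamed, so it has a least and a greatest minimiser. A fair
coin toss between these two gives each node the uniform distribution on its
optimal labels. At a consistent dual optimum these distributions are the same in
all trees, and so they form an optimal LP solution. The only result used without
proof is LP duality.

\section{Notation and Background}

\subsection{MAP Inference and its LP Relaxation}

Let $G=(\mcV,\mcE)$ be a graph and $S$ a finite set of labels. A pairwise MRF
with real-valued potentials $\theta$ gives each assignment $x\in S^{\mcV}$ the
energy
\[
E(x)=\sum_{i\in\mcV}\theta_i(x_i)+\sum_{(i,k)\in\mcE}\theta_{i,k}(x_i,x_k).
\]
A MAP assignment is a minimiser of $E$. The model is \emph{binary} if
$S=\{0,1\}$. A point $\mu$ of the local consistency polytope $L_G$ consists of a
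distribution $\mu_i$ on $S$ for each node, and a distribution $\mu_{i,k}$ on
$S\times S$ with marginals $\mu_i$ and $\mu_k$ for each edge. The LP relaxation
is
\begin{equation}\label{LP}
\underset{\mu\in L_G}{\text{minimise}}\quad\theta^\top\mu .
\end{equation}
The \emph{integral part} $\mcI$ of an optimal solution $\mu^*$ is the set of
nodes $i$ at which $\mu^*_i$ is concentrated on a single label $x^*_i$. An
assignment $x$ to some of the nodes \emph{agrees with the integral part} if
$x_i=x^*_i$ whenever $i\in\mcI$ and $x_i$ is defined.

\subsection{Dual Decomposition over Trees}

Cover $G$ by trees $\mcT_j=(\mcV_j,\mcE_j)$, $j=1,\dots,m$, and write
$E=\sum_jE^j$, where $E^j$ is a pairwise energy on $\mcT_j$. Forests may be used
in place of trees throughout. The relaxed decomposition asks for distributions
$p^j$ on $S^{\mcV_j}$ with common node marginals $\nu_i$:
\begin{equation}\label{DLP}
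\underset{p^1,\dots,p^m,\,\nu}{\text{minimise}}\quad
\sum_{j=1}^m\mathbb{E}_{p^j}[E^j]
\qquad\text{subject to}\quad p^j_i=\nu_i\quad\forall j,\ \forall i\in\mcV_j .
\end{equation}
In \cite{BNGM} this problem is written with vectors $\mu^j\in L_{\mcT_j}$. That
makes no difference, because every such vector lists the marginals of a
distribution: draw a root $r$ from $\mu^j_r$, and then each child $k$ of a node
$i$ from $\mu^j_{i,k}(x_i,\cdot)/\mu^j_i(x_i)$.

As in \cite[Section~2.2]{BNGM}, we take \eqref{LP} and \eqref{DLP} to be
equivalent throughout: \emph{they have the same optimal value and the same
optimal node marginals}.\footnote{This holds for the usual decompositions, in
which the tree potentials $\theta^j$ sum to $\theta$ and each edge potential is
split as $\theta^j_e=\rho^j_e\theta_e$, with weights $\rho^j_e\ge0$ summing to
one over the trees containing $e$. Edge-disjoint trees are a special case.
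Indeed, restricting $\mu$ to the trees, and conversely setting
$\mu_e=\sum_j\rho^j_e\mu^j_e$, both preserve feasibility, cost and node
marginals. For other splittings of a shared edge the equivalence is an
assumption, here as in \cite{BNGM}.}

The dual variables range over the space
$\mcU=\{u:\sum_{j:\,i\in\mcV_j}u^j_i(s)=0\ \ \forall i\in\mcV,\ s\in S\}$. Each
$u\in\mcU$ defines subproblems $f^j$ and a dual value
\[
f^j(x)=E^j(x)+\sum_{i\in\mcV_j}u^j_i(x_i),
\qquad g(u)=\sum_{j=1}^m\min f^j .
\]
By LP duality, $g$ attains its maximum on $\mcU$, and this maximum is the
optimal value of \eqref{DLP}. We call a maximiser a \emph{dual optimum}.

\section{Connections between LP Solutions and Tree Minimisers}

Given a dual optimum, let $\mcO^j$ be the set of minimisers of $f^j$. The
minimisers of the Lagrangian considered in \cite{BNGM} are then the elements of
$\mcO^1\times\dots\times\mcO^m$. For $i\in\mcV_j$, let
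\[
S^j_i=\{x_i:x\in\mcO^j\}
\]
be the set of optimal labels of tree $j$ at node $i$. The \emph{unambiguous
part} $\mcA$ is the set of nodes $i$ for which $\bigcup_{j:\,i\in\mcV_j}S^j_i$
has a single element. The dual optimum is \emph{consistent} if
$S^j_i=S^\ell_i$ whenever $i\in\mcV_j\cap\mcV_\ell$. All statements of this
section are proved in the supplementary material.

\subsection{Case 1: Some Minimiser agrees with the Integral Part}

The first result is \cite[Theorem~1]{BNGM}, together with an inclusion which
comes from the same argument.

\begin{theorem}\label{T1}
Let $\mu^*$ be any optimal solution of \eqref{LP} and $\bar u$ any dual optimum.
Then each $\mcO^j$ contains an assignment which agrees with the integral part of
$\mu^*$. Moreover, $\supp\mu^*_i\subseteq S^j_i$ for all $j$ and $i\in\mcV_j$.
In particular, $\mcA\subseteq\mcI$.
\end{theorem}

The proof makes no use of the form of the functions $E^j$. It therefore also
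covers higher order potentials, with \eqref{DLP} as the LP relaxation.

\subsection{Case 2: Every Minimiser agrees with the Integral Part}

The reverse inclusion $\mcI\subseteq\mcA$ is the substantial one. It rests on
the fact that two minimisers of a binary tree exhibit all of its optimal labels.

\begin{lemma}\label{L:two}
Every binary pairwise energy $f$ on a forest has minimisers $y$ and $z$,
possibly equal, such that $x_i\in\{y_i,z_i\}$ for every minimiser $x$ and every
node $i$.
\end{lemma}

Averaging $y$ and $z$ in each tree gives the main theorem.

\begin{theorem}\label{T2}
Consider a binary pairwise MRF for which \eqref{LP} has a unique optimal
solution $\mu^*$, and let $\bar u$ be a dual optimum. Then (i), (ii) and (iii)
are equivalent:
\begin{enumerate}
\item[(i)] $\bar u$ is consistent;
\item[(ii)] every assignment in every $\mcO^j$ agrees with the integral part of
$\mu^*$;
\item[(iii)] $\mcA=\mcI$.
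\end{enumerate}
\end{theorem}

Claims (ii) and (iii) are the conclusions of Theorems~2 and~3 of \cite{BNGM}.
Claim (i) is the fact which that paper invokes, under the name of weak tree
agreement, in a footnote to the proof of its Theorem~2. However, weak tree
agreement \cite{K06,KW} only provides non-empty \emph{subsets} of the $\mcO^j$
with matching labels. Thus we assume nothing beyond what the original proof
uses, and the equivalence shows that no weaker condition on $\bar u$ would do.

It remains to see how to obtain consistency. By \emph{pruning} we mean the
following familiar procedure, applied to $\mcO^1,\dots,\mcO^m$. While some label
$s$ occurs at a node $i\in\mcV_j\cap\mcV_\ell$ in the current set of tree $j$
but not in that of tree $\ell$, delete all assignments with $x_i=s$ from the set
of tree $j$.

\begin{theorem}\label{T3}
For any finite label set:
\begin{enumerate}
\item[(a)] every point in the relative interior of the set of dual optima is
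consistent;
\item[(b)] pruning, started at any dual optimum, ends with the minimiser sets of
a consistent dual optimum.
\end{enumerate}
Hence, for a binary pairwise MRF with a unique LP solution and any dual optimum,
the assignments which survive pruning all agree with the integral part, and
their unambiguous part is $\mcI$.
\end{theorem}

Finally, the integral part is of interest because it is strongly persistent,
that is, shared by all MAP assignments. This known property \cite{HHS} is quoted
in \cite{BNGM}. The two minimisers of Lemma~\ref{L:two} also yield it directly.

\begin{corollary}\label{C1}
For a binary pairwise MRF and a consistent dual optimum, every MAP assignment
takes the unambiguous label at each node of $\mcA$. In particular, if the LP
solution is unique, every MAP assignment agrees with its integral part.
\end{corollary}

\section{Related Work}

The proof of Theorems~2 and~3 in \cite{BNGM} starts from the half-integrality of
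the vertices of $L_G$ and a list of the six fractional edge marginals. It builds
a complementary minimiser for each tree, and then propagates a relabelling
through the graph, distinguishing three cases. The propagation is written out
for decompositions into single edges. Lemma~\ref{L:two} replaces all of these
steps and treats arbitrary trees at once.

The closest earlier argument, and the simplest that we know of, is due to
Kolmogorov and Wainwright \cite[Theorem~4]{KW}. From weak tree agreement on
nodes and edges, they construct an optimal LP solution which is uniform on the
agreed labels of each node. The choice of these node marginals is theirs, and
for edge-disjoint trees the implication (i)$\Rightarrow$(ii) can be read off
their construction. They bring each tree into a canonical normal form by
max-product message passing, relate the optimal labels and label pairs to the
zeros of that form, and define the edge marginals in four cases. Related
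constructions are given by Savchynskyy \cite[Theorem~12.1]{Sav} in terms of arc
consistency, and by Ruozzi and Tatikonda \cite{RT} in terms of 2-covers. Our
proof needs no normal form and never constructs an edge marginal, since a
mixture of two minimisers is automatically feasible and optimal for its tree.

The ingredients of Lemma~\ref{L:two} are classical. Renaming labels to make a
model without frustrated cycles submodular goes back to balance in signed graphs
\cite{Har}; see \cite{WRS} for its use with LP relaxations. The minimisers of a
submodular function are well known to form a lattice \cite{Top}. Roof duality
also obtains half-integral solutions from submodularity, through an auxiliary
problem with twice as many variables \cite{HHS,K10}, and our proof of
Corollary~\ref{C1} adapts the usual autarky argument
\cite[Proposition~12]{K10}. Our contribution is to apply these facts to each
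tree separately, which gives the short proof and the exact range of validity of
the statements in \cite{BNGM}.

We claim no novelty for the methods behind Theorems~\ref{T1} and~\ref{T3}. The
first is complementary slackness. The second is a version for trees of the arc
consistency arguments of Schlesinger and co-workers, reviewed by Werner
\cite{Wer}. The role of the relative interior is studied by Werner and
Pr\r{u}\v{s}a \cite{WP}. Strict complementarity is another known way to obtain a
dual optimum whose optimal labels match the primal supports
\cite[Section~5.2]{SSS}, but it does not by itself show that consistency
suffices.

\section{Validation on a Small Example}\label{sec:example}

The following model can be checked by hand. It shows that Theorems~2 and~3 of
\cite{BNGM} fail without consistency. On the complete graph with four binary
nodes, let
\[
E(x)=[x_1=x_2]+[x_2=x_3]+[x_1=x_3]+2x_4 ,
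\]
where $[\cdot]$ is the indicator of a condition. The LP objective is
non-negative. It vanishes exactly when $\mu_4(0)=1$ and the three edges among
nodes $1,2,3$ put all their mass on unequal labels. This forces
$\mu_1=\mu_2=\mu_3=(\frac12,\frac12)$ and determines every edge marginal. So the
LP solution is unique and fractional, with value $0$ and $\mcI=\{4\}$.

Decompose the graph into the edge-disjoint spanning paths $1,2,3,4$ and
$3,1,4,2$, with
\[
E^1(x)=[x_1=x_2]+[x_2=x_3]+x_4,\qquad E^2(x)=[x_1=x_3]+x_4 .
\]
Put $u^1_4(1)=t$ and $u^2_4(1)=-t$, and set the other dual variables to zero.
For $|t|\le1$ both subproblems have minimum $0$, so $u$ is a dual optimum. Both
trees admit both labels at nodes $1,2,3$. At node $4$ we find:
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $S^1_4$ & $S^2_4$ & consistent & $\mcA$\\
\midrule
$|t|<1$ & $\{0\}$ & $\{0\}$ & yes & $\{4\}$\\
$t=1$ & $\{0\}$ & $\{0,1\}$ & no & $\emptyset$\\
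\bottomrule
\end{tabular}
\end{center}
At $t=1$ the second tree has a minimiser with $x_4=1$, and $\mcA\ne\mcI$.
Pruning deletes the minimisers with $x_4=1$ and restores the first row.

The failure is not special to these potentials. In any binary model, suppose
that a node $i\in\mcI$ lies in two trees $j\ne\ell$, and let $s\ne x^*_i$.
Starting from any dual optimum, lower $u^\ell_i(s)$ and raise $u^j_i(s)$ by the
same amount
\[
\min\{f^\ell(x):x_i=s\}-\min f^\ell .
\]
Tree $\ell$ keeps its minimum and now has a minimiser with $x_i=s$. Tree $j$
keeps its minimum too, since by Theorem~\ref{T1} it has a minimiser with
$x_i=x^*_i$. The result is a dual optimum which violates (ii).

\section{Conclusion}

We revisited the relation between LP solutions and tree minimisers described in
\cite{BNGM}. For binary pairwise MRFs with a unique LP solution, and tree
decompositions equivalent to the LP relaxation, we have shown that:
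\begin{itemize}
\item the unambiguous part equals the integral part exactly at the consistent
dual optima, where the equality follows by averaging two minimisers per tree;
\item at every other dual optimum the unambiguous part is a proper subset of the
integral part, and pruning recovers the rest.
\end{itemize}
In practice, an assignment read off a single tree may therefore contradict the
persistent labels even if the dual problem is solved exactly. Checking
consistency, or pruning first, rules this out.

\newpage
\appendix
\section*{Supplementary Material}

Theorems~\ref{T1} and~\ref{T2} use the two directions of complementary
slackness.

\begin{lemma}\label{L:cs}
Let $\bar u$ be a dual optimum. A feasible point $(p^1,\dots,p^m,\nu)$ of
\eqref{DLP} is optimal if and only if each $p^j$ is supported on $\mcO^j$.
\end{lemma}

\begin{proof}
The $p^j$ have common node marginals and $\bar u\in\mcU$, so the dual variables
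cancel in $\sum_j\mathbb{E}_{p^j}[f^j]$. The objective therefore exceeds the
optimal value $g(\bar u)$ by $\sum_j\mathbb{E}_{p^j}[f^j-\min f^j]$. This is
zero exactly when each $p^j$ is supported on $\mcO^j$.
\end{proof}

\section{Proof of Theorem \ref{T1}}

The node marginals of $\mu^*$ are those of an optimal solution
$(p^1,\dots,p^m,\nu)$ of \eqref{DLP}. By Lemma~\ref{L:cs}, every
$x\in\supp p^j$ lies in $\mcO^j$. As $x$ ranges over $\supp p^j$, its label
$x_i$ ranges over $\supp\mu^*_i$. Hence $\supp\mu^*_i\subseteq S^j_i$, and each
such $x$ has $x_i=x^*_i$ for all $i\in\mcI\cap\mcV_j$. If $i\in\mcA$, the
inclusion shows that $\supp\mu^*_i$ is a single label, so $i\in\mcI$. \qed

\section{Proof of Lemma \ref{L:two}}

Let $\theta$ denote the potentials of $f$. Exchanging the names of the two
labels at one end of an edge $(i,k)$ reverses the sign of
\[
\Delta_{i,k}=\theta_{i,k}(0,0)+\theta_{i,k}(1,1)
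-\theta_{i,k}(0,1)-\theta_{i,k}(1,0).
\]
Working outwards from a root in each component, name the labels of each child so
that $\Delta\le0$ on the edge to its parent. Write $\wedge$ and $\vee$ for the
coordinatewise minimum and maximum. Then all assignments $v,w$ satisfy
\begin{equation}\label{sub}
f(v\wedge w)+f(v\vee w)\le f(v)+f(w).
\end{equation}
Indeed, an edge on which one assignment reads $(0,1)$ and the other $(1,0)$
contributes $\Delta\le0$ to the left side minus the right, and every other term
contributes zero.

By \eqref{sub}, the set of minimisers is closed under $\wedge$ and $\vee$. It
therefore has a least element $y$ and a greatest element $z$. Every minimiser
$x$ satisfies $y_i\le x_i\le z_i$, which for two labels means
$x_i\in\{y_i,z_i\}$. This conclusion does not depend on the names of the labels.
\qed

\section{Proof of Theorem \ref{T2}}

(i)$\Rightarrow$(ii). Lemma~\ref{L:two} gives $y^j,z^j\in\mcO^j$ with
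$\{y^j_i,z^j_i\}=S^j_i$ for all $i\in\mcV_j$. Let $p^j$ choose between $y^j$ and
$z^j$ by a fair coin. Its marginal at $i$ is uniform on $S^j_i$, and by (i) this
does not depend on $j$. So the $p^j$ are feasible for \eqref{DLP}, and they are
optimal by Lemma~\ref{L:cs}. Their node marginals are then those of an optimal
solution of \eqref{LP}, which must be $\mu^*$. Thus $S^j_i=\supp\mu^*_i$, and
for $i\in\mcI$ this set is $\{x^*_i\}$.

(ii)$\Rightarrow$(iii). Claim (ii) gives $\mcI\subseteq\mcA$, and
Theorem~\ref{T1} gives $\mcA\subseteq\mcI$.

(iii)$\Rightarrow$(i). If $i\in\mcA$, all the sets $S^j_i$ are the same
singleton. Otherwise $i\notin\mcI$, and by Theorem~\ref{T1} they all equal
$\{0,1\}$. \qed

\section{Proof of Theorem \ref{T3}}

Let $u$ be a dual optimum with $s\in S^j_i\setminus S^\ell_i$ for some
$i\in\mcV_j\cap\mcV_\ell$. Obtain $u(t)\in\mcU$ by adding $t$ to $u^j_i(s)$ and
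subtracting $t$ from $u^\ell_i(s)$. No minimiser of tree $\ell$ has $x_i=s$, so
for small $|t|$ that tree keeps its minimum and its minimisers. Only tree $j$
remains to be considered.
\begin{itemize}
\item For small $t>0$ its minimum cannot fall, and it cannot rise because $u$
maximises $g$. So $u(t)$ is a dual optimum, and the new minimisers of tree $j$
are the $x\in\mcO^j$ with $x_i\ne s$.
\item For small $t<0$ its minimum falls by $|t|$, so $u(t)$ is not a dual
optimum.
\end{itemize}
The line $t\mapsto u(t)$ thus lies in the affine hull of the dual optima, but it
contains non-optimal points arbitrarily close to $u$. Hence $u$ is not in the
relative interior, which proves (a).

By the first item, each pruning step takes the minimiser sets of one dual
optimum to those of another. Each step deletes an assignment, so the procedure
stops, and it can only stop at consistent sets. This proves (b). The last
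assertion follows by applying Theorem~\ref{T2} to the final dual optimum. \qed

\section{Proof of Corollary \ref{C1}}

Given $x\in\{0,1\}^{\mcV}$, obtain $x'$ by overwriting $x$ with the unambiguous
labels on $\mcA$. Fix a tree $j$, and name the labels as in the proof of
Lemma~\ref{L:two} for $f=f^j$, with least minimiser $y$ and greatest minimiser
$z$. By consistency, $y_i=z_i$ exactly when $i\in\mcA$. Hence
$x'=(x\vee y)\wedge z$ on $\mcV_j$.

For any assignment $w$, inequality \eqref{sub} gives
\[
f(w)-f(w\vee y)\ \ge\ f(w\wedge y)-f(y)\ \ge\ 0 .
\]
Since $y$ is the least minimiser, the last inequality is strict unless $w\ge y$.
So replacing $w$ by $w\vee y$ strictly lowers $f$ whenever it changes $w$. By
symmetry, so does replacing $w$ by $w\wedge z$. It follows that
$f^j(x')\le f^j(x)$, strictly if $x'\ne x$ on $\mcV_j$. As $\sum_jf^j=E$, we get
$E(x')<E(x)$ unless $x'=x$. Every MAP assignment therefore satisfies $x'=x$. The
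second assertion follows from Theorem~\ref{T2}. \qed

\end{document}
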